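# No correlation penalty of bounded order for the FWER beyond the nearly independent setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the family-wise error rate (FWER) of Bonferroni's procedure for $n$ normal statistics can be read from a summary of their correlation matrix. The usual summaries (mean or RMS correlation, eigenvalues, the first few inclusion–exclusion terms) have bounded order, in a sense defined through treewidth. For correlations bounded by $\delta_n$, we prove that a summary of bounded order can give the asymptotic FWER if and only if $\delta_n\log n\to0$, that is, only when no correction is needed. If $\delta_n\log n\to\infty$, two matrices can agree in every summary of a given order while the FWER tends to its independence value for one and to zero for the other. For arbitrary correlations the order must be at least a constant multiple of $\log\log n$. An explicit formula of any order $\gg(\log n)^2$ has vanishing relative error.

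## 1 Introduction

Much work on simultaneous testing tries to compress dependence into a few numbers. Efron (2007) showed that the root mean square (RMS) of the correlations governs the variability of the empirical distribution of the statistics. In genetics, an effective number of tests is computed from the eigenvalues of the correlation matrix (Cheverud 2001; Nyholt 2004; Li and Ji 2005), although its validity has been questioned (Halle et al. 2016).

Das and Bhandari (2021) and Dey and Bhandari (2023) showed that positive correlation makes Bonferroni's procedure very conservative. Das and Bhandari (2023) then observed that the RMS is not the right penalty for the FWER. For correlations of order $o(1/\log n)$ they proposed a correction based on the mean correlation. They asked how far one can move from independence, and for an explicit correction factor.

Existing answers give sufficient conditions or treat particular models. Conditions of the type of Berman (1964) yield the independence limit; see Datta and Dey (2026). The limit can change at the scale $1/\log n$ (Mittal and Ylvisaker 1975), yet it can survive far beyond the reach of Berman's method (Heiny et al. 2026). These results leave open whether some better penalty covers all correlation matrices.

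We show that no penalty of bounded order does, and that the obstruction starts exactly where the range of Das and Bhandari ends. We then give a formula of polylogarithmic order that works for every matrix. For arbitrary events, low-order intersections are known not to determine a union (Linial and Nisan 1990). Those examples do not apply here, since a normal law is determined by its labelled pairwise marginals.

Our construction uses the parity gadgets of Cai, Fürer and Immerman (1992) and the entropy threshold for sums of random products (Kahane and Peyrière 1976; Ben Arous, Bogachev and Molchanov 2005). The link between the two is an exact formula for the effect of the hidden parity on a Gaussian likelihood ratio.

Section 2 defines the order of a penalty and Section 3 motivates it. Section 4 proves the impossibility theorems, Section 5 gives the formula, and Section 6 draws consequences.

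## 2 Description of the problem

Under the intersection null, let $X\sim N_n(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. The $i$th hypothesis is rejected when $X_i>c$, so
$$\mathrm{FWER}(\Sigma,c)=P(\max_iX_i>c).$$
Write $\varphi$ for the standard normal density and $\bar\Phi=1-\Phi$ for its tail. For fixed $\alpha>0$, let $c_n(\alpha)$ solve $\bar\Phi(c)=\alpha/n$, and put $\mathrm{FWER}_\alpha(\Sigma)=\mathrm{FWER}(\Sigma,c_n(\alpha))$. Under independence this tends to $1-e^{-\alpha}$. With $\tau=\sqrt{2\log n}$ and $c=c_n(\alpha)$, Mills' ratio gives
$$\varphi(c)\sim\alpha\tau/n,\qquad \tau-c\to0,\qquad c\le\tau\ \text{ for large }n.\tag{2.1}$$
Let $\mathcal C_n(\delta)$ be the set of correlation matrices with $|\rho_{ij}|\le\delta$ for all $i\ne j$.

For a symmetric $n\times n$ matrix $A$ and a finite multigraph $H$, with loops allowed, define
$$S_H(A)=\sum_{i:V(H)\to\{1,\dots,n\}}\ \prod_{vw\in E(H)}A_{i(v)i(w)}.$$
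These sums span the polynomials in $A$ that are invariant under relabelling the hypotheses.

A *tree decomposition* of $H$ assigns a bag $B_s\subset V(H)$ to each node $s$ of a finite tree. Both ends of each edge must lie in a common bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. We say that $H$ has *order at most $k$* if all bags can be taken of size at most $k$, that is, if its treewidth is less than $k$.

**Definition.** For symmetric matrices of equal size, write $A\equiv_kB$ if $S_H(A)=S_H(B)$ for every $H$ of order at most $k$. A **penalty of order $k$** is any function of $\Sigma$ that takes equal values on matrices related by $\equiv_k$.

A penalty need not be continuous or computable, and it may depend on $n$ and $\alpha$. For adjacency matrices, $\equiv_k$ is the Weisfeiler–Leman hierarchy (Dvořák 2010). We need some routine properties; see Kunisky and Sawczuk (2026) for closure properties of this kind. Below, $J$ is a matrix of ones.

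**Lemma 2.1.** *Suppose $A\equiv_kB$ and $A'\equiv_kB'$.*

*(a) Let $(B_s)$ be a tree decomposition on a vertex set $V$, with bags of size at most $k$, and let $F_s$ be arbitrary real functions. Then*
$$\sum_{i:V\to\{1,\dots,n\}}\ \prod_sF_s\big((A_{i(v)i(w)})_{v,w\in B_s}\big)$$
*is unchanged when $A$ is replaced by $B$.*

*(b) For real $x,y,z$, each of*
$$xA+yJ+zI,\qquad A\otimes A',\qquad A\oplus A',\qquad A\otimes J+J\otimes A'$$
*is $\equiv_k$ to the matrix formed in the same way from $B$ and $B'$.*

**Proof.** (a) Only finitely many arguments of $F_s$ occur for $A$ and $B$, so we may replace $F_s$ by an interpolating polynomial. Expanding gives a linear combination of sums $S_H$ with the given decomposition.

(b) On expanding $S_H(xA+yJ+zI)$, a factor $J$ deletes an edge and a factor $I$ contracts it. Neither operation raises the order. Next, $S_H$ is multiplicative under $\otimes$. It factors over the components of $H$, and for connected $H$ it is additive under $\oplus$. Finally,
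$$S_H(A\otimes J+J\otimes A')=\sum_{F\subset E(H)}S_{(V(H),F)}(A)\,S_{(V(H),E(H)\setminus F)}(A').\qquad\square$$

The definition therefore covers the familiar penalties.

- The mean correlation, the RMS, the whole histogram of correlations and Berman's sum have order 2.
- Every function of the eigenvalues has order 3, because $\operatorname{tr}\Sigma^\ell$ is the sum attached to a cycle.
- The list of all $k$-dimensional marginal laws, with multiplicities, has order $k$. So do the first $k$ terms of inclusion–exclusion. (Tuples with repeated indices are removed by subtracting sums with fewer indices.)

## 3 Motivation behind the order of a penalty

Once the RMS has failed, the spectrum is the natural next candidate. To test it we use Berman's inequality in the form of Li and Shao (2002). For every correlation matrix and $c=c_n(\alpha)$,
$$|\mathrm{FWER}_\alpha(\Sigma)-\mathrm{FWER}_\alpha(I)|\le\frac14\sum_{i<j}|\rho_{ij}|e^{-c^2/(1+|\rho_{ij}|)}=O\Big(\frac{\log n}{n^2}\sum_{i\ne j}|\rho_{ij}|\,n^{2|\rho_{ij}|}\Big).\tag{3.1}$$
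The last step uses (2.1) and $1/(1+x)\ge1-x$.

**Proposition 3.1.** *Let $n=2^d\to\infty$, and let $\Sigma_n$ have RMS correlation $o(1/\log n)$. There are correlation matrices $\Sigma_n'$ with the same eigenvalues such that $\mathrm{FWER}_\alpha(\Sigma_n')\to1-e^{-\alpha}$ for every $\alpha>0$.*

**Proof.** Put $r^2=n^{-2}\operatorname{tr}\Sigma_n^2$, so that $r\log n\to0$. Index the eigenvalues $\lambda_y$ by $y\in\mathbb F_2^d$ in uniformly random order, and let
$$R(x)=n^{-1}\sum_y\lambda_y(-1)^{x\cdot y}.$$
Then $(R(x+x'))_{x,x'}$ is a correlation matrix with these eigenvalues.

Fix $x\ne0$, and match the indices $y$ with $x\cdot y=0$ to those with $x\cdot y=1$. Given the unordered pairs of matched eigenvalues, $R(x)$ is a sum of terms $\pm(\lambda-\lambda')/n$ with independent fair signs. Their squares sum to at most $r^2$. Hence $ER(x)^2\le r^2$ and $Ee^{tR(x)}\le e^{t^2r^2/2}$. By Cauchy–Schwarz,
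$$\log n\cdot E\big[|R(x)|\,n^{2|R(x)|}\big]\le\sqrt2\,r\log n\cdot e^{4r^2\log^2n}\to0.$$
So some choice of orderings makes the right side of (3.1) tend to zero. $\square$

Two observations follow.

- Suppose an effective number of tests is computed from the eigenvalues, and Šidák's rule with this number is asymptotically valid for all correlation matrices. Then the number is at least $(1-o(1))n$ for every sequence in Proposition 3.1. This holds even for $\sqrt n$ independent blocks of identical statistics, where the true number is $\sqrt n$.
- The argument changes the histogram of correlations. A penalty that combines the spectrum with the histogram, or looks at triples and quadruples, might still succeed.

The notion of order lets us treat all such repairs together.

## 4 FWER beyond the nearly independent setup

**Theorem 4.1.** *Fix $\alpha>0$ and $k\ge1$, and let $\delta_n\in(0,1]$. There exist penalties $P_n$ of order $k$ with*
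$$\sup_{\Sigma\in\mathcal C_n(\delta_n)}|\mathrm{FWER}_\alpha(\Sigma)-P_n(\Sigma)|\to0$$
*if and only if $\delta_n\log n\to0$.*

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose $\delta_n\in(0,1]$, $k_n\ge1$ and*
$$\omega_n:=e^{-Ck_n}\delta_n\log n\to\infty.$$
*Then for large $n$ there are $\Sigma_n^+,\Sigma_n^-\in\mathcal C_n(\delta_n)$ with $\Sigma_n^+\equiv_{k_n}\Sigma_n^-$ such that, for every fixed $\alpha>0$,*
$$\mathrm{FWER}_\alpha(\Sigma_n^-)=1-e^{-\alpha}+O(e^{-\omega_n}),\qquad \mathrm{FWER}_\alpha(\Sigma_n^+)=O(e^{-\omega_n}).$$
*Both matrices have nonnegative entries and all eigenvalues at least $3/4$. After removing fewer than $\sqrt n$ independent statistics, each is invariant under a transitive group of permutations.*

**Remarks.** For fixed $k$, Theorem 4.2 applies whenever $\delta_n\log n\to\infty$. This condition cannot be weakened. If $\delta_n=O(1/\log n)$, Slepian's comparison with the equicorrelated model keeps the FWER away from zero.

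For fixed $\delta$, the order may be as large as $(\log\log n)/(2C)$. Transitivity shows that the effect is not caused by a few exceptional hypotheses.

The proofs use two published results.

> **Ramanujan graphs (Lubotzky, Phillips and Sarnak 1988).** For each prime $q\ge13$ with $q\equiv1\pmod4$, there is a connected simple 6-regular Cayley graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt5$.
>
> **Moment inequality (von Bahr and Esseen 1965).** For independent centred variables $\xi_j$ and $1\le p\le2$, we have $E|\sum_j\xi_j|^p\le2\sum_jE|\xi_j|^p$.

**Proof of Theorems 4.1 and 4.2.** The constants $C_1,C_2,C_3$ below are absolute.

### Two small matrices that agree to order $k$

For large $x$, the interval $[x,2x]$ contains a prime congruent to 1 modulo 4. So we may choose a graph $G$ as above whose number of vertices $m$ satisfies $24k\le m\le C_1k$. This $m$ is even. The graph has the following property:
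$$\text{deleting at most $k$ vertices leaves a component with more than $m/2$ vertices.}\tag{4.1}$$
Otherwise some union $S$ of components has $m/4\le|S|\le m/2$. By the spectral gap, at least $(6-2\sqrt5)|S|(m-|S|)/m>m/4$ edges leave $S$. They all end in deleted vertices, which meet at most $6k\le m/4$ edges. This is a contradiction.

Put $t_a^+=1$ at every vertex $a$ of $G$. Let $t_a^-=-1$ at one vertex and $t_a^-=1$ elsewhere. Let $\mathcal X^\pm$ consist of the pairs $x=(a,\epsilon)$, where $\epsilon$ assigns signs to the six edges at $a$ and $\prod_{e\ni a}\epsilon_e=t_a^\pm$. Both sets have $32m$ elements. With $(\mathbf e_e)$ the standard basis of $\mathbb R^{E(G)}$, define
$$u_x=\frac1{\sqrt6}\sum_{e\ni a}\epsilon_e\mathbf e_e,\qquad A^\pm_{xy}=\frac{1+\langle u_x,u_y\rangle}2\quad(x,y\in\mathcal X^\pm).$$
These are correlation matrices with entries in $[0,1]$.

The next lemma is a Gram-matrix form of the Cai–Fürer–Immerman theorem. Its odd and even vertices follow Roberson (2022); see also Neuen (2023).

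**Lemma 4.3.** *We have $A^+\equiv_kA^-$, and each matrix has a transitive symmetry group.*

**Proof.** By Lemma 2.1(b), it suffices to compare the Gram matrices $U^\pm=(\langle u_x,u_y\rangle)$. Let $H$ have order at most $k$. Loops contribute a factor 1, so assume there are none. Expanding the inner products gives
$$S_H(U^\pm)=6^{-|E(H)|}\sum_{\pi,\ell}\ \prod_{v\in V(H)}\Big(\sum_{\epsilon:\,(\pi(v),\epsilon)\in\mathcal X^\pm}\ \prod_{e\ni\pi(v)}\epsilon_e^{\,d_e(v)}\Big).$$
Here $\pi$ maps $V(H)$ to $V(G)$, and $\ell$ labels each edge $vw$ of $H$ by an edge of $G$ incident to both $\pi(v)$ and $\pi(w)$. The number of edges at $v$ with label $e$ is $d_e(v)$.

Call $v$ even if its six exponents are all even, and odd if they are all odd. The inner sum is $32$ for even $v$, is $32t^\pm_{\pi(v)}$ for odd $v$, and is zero otherwise. Fix $(\pi,\ell)$ for which every vertex is even or odd.

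For $Y\subset V(H)$, let $o(Y,a)\in\mathbb F_2$ be the parity of the number of odd vertices in $Y\cap\pi^{-1}(a)$. Suppose that $e=aa'$ and that no edge labelled $e$ has exactly one end in $Y$. Then $\sum_{v\in Y}d_e(v)$ is even, so
$$o(Y,a)=o(Y,a').\tag{4.2}$$
As $G$ is connected, $o(V(H),a)$ has the same value $o$ for all $a$. If $o=0$, the term indexed by $(\pi,\ell)$ does not depend on $t^\pm$. It remains to show that $o=0$.

Take a tree decomposition of $H$ with bags $B_s$ of size at most $k$. By (4.1), $G-\pi(B_s)$ has a component $\Gamma_s$ with more than $m/2$ vertices. For adjacent nodes $s,s'$, let $Y_{ss'}$ consist of the vertices of $H$ all of whose bags lie on the $s'$ side of the tree edge $ss'$. For fixed $s$, these sets partition $V(H)\setminus B_s$, and every edge leaving $Y_{ss'}$ ends in $B_s$.

An edge whose label lies in $\Gamma_s$ has no end in $B_s$. By (4.2), $o(Y_{ss'},a)$ therefore has a constant value $o_{ss'}$ for $a\in\Gamma_s$, and
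$$\sum_{s':\,s'\sim s}o_{ss'}=o.$$
For adjacent $s,s'$, the sets $\Gamma_s$ and $\Gamma_{s'}$ share a vertex $a$. The set $\pi^{-1}(a)$ is split between $Y_{ss'}$ and $Y_{s's}$, so
$$o_{ss'}+o_{s's}=o.$$
Sum the first identity over nodes and the second over tree edges. The left sides agree, and a tree has one more node than it has edges. Hence $o=0$.

For transitivity, note that negating the coordinates along a path of $G$ changes $t$ exactly at the two ends. Thus every automorphism of $G$, followed if necessary by such a negation, preserves $\{u_x\}$. These maps are transitive on the vertices $a$. Also, $G$ is connected and vertex-transitive, so it has no cut vertex, and any two edges at $a$ lie on a cycle. Negating that cycle preserves $\{u_x\}$ and flips exactly those two signs at $a$. Such flips are transitive on the admissible $\epsilon$. $\square$

### The effect of the hidden parity

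Let $(Y_x)\sim N(0,A^\pm)$. For $\beta>0$ define the mean-one variable
$$W_\beta^\pm=\frac1{32m}\sum_{x\in\mathcal X^\pm}e^{\beta Y_x-\beta^2/2}.$$
Put $h^\pm=E[W_1^\pm\log W_1^\pm]$. Convexity of $w\log w$ gives $0\le h^\pm\le1/2$.

**Lemma 4.4.** *For all $\alpha,\beta>0$ we have $Ee^{-\alpha W_\beta^+}>Ee^{-\alpha W_\beta^-}$. Moreover,*
$$\Delta:=h^+-h^-\ge e^{-C_2m}.$$

**Proof.** Write $Y_x=(g_0+\langle u_x,g\rangle)/\sqrt2$, where $g_0$ and the $g_e$ are independent standard normals. Put $\gamma=\beta/\sqrt{12}$ and $\zeta=e^{\beta g_0/\sqrt2-\beta^2/2}$. The constraint on $\epsilon$ has indicator $(1+t_a^\pm\prod_e\epsilon_e)/2$. Summing over $\epsilon$ gives
$$W_\beta^\pm=\frac1m\sum_a(\mu_a+\sigma_a\nu_a),$$
where
$$\mu_a=\zeta\prod_{e\ni a}\cosh(\gamma g_e),\qquad \nu_a=\zeta\prod_{e\ni a}\sinh(\gamma|g_e|),\qquad \sigma_a=t_a^\pm\prod_{e\ni a}\operatorname{sgn}g_e.$$
Almost surely $0<\nu_a<\mu_a$.

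The map from edge signs to their products at the vertices is a group homomorphism. Since $G$ is connected, its image consists of all sign vectors with product 1. So $\sigma$ is uniform on $\{\prod_a\sigma_a=\pm1\}$ and independent of $(\mu,\nu)$. Relative to independent fair signs, its density is $1\pm\prod_a\sigma_a$.

For a fair sign $\varepsilon$ and $\upsilon$ uniform on $[-1,1]$, we have $E[\varepsilon f(y+\varepsilon z)]=zEf'(y+\upsilon z)$. Apply this once for each vertex, conditionally on $(\mu,\nu)$. For $f(w)=e^{-\alpha w}$ or $f(w)=w\log w$ we obtain
$$Ef(W_\beta^+)-Ef(W_\beta^-)=\frac2{m^m}\,E\Big[\Big(\prod_a\nu_a\Big)f^{(m)}\Big(\frac1m\sum_a(\mu_a+\upsilon_a\nu_a)\Big)\Big],\tag{4.3}$$
with independent uniform variables $\upsilon_a$. As $m$ is even, $f^{(m)}(w)$ equals $\alpha^me^{-\alpha w}$ or $(m-2)!\,w^{1-m}$. Both are positive, which proves the first claim.

For the second, take $\beta=1$. Restrict (4.3) to the event that $|g_0|\le1$ and $1\le|g_e|\le2$ for all $3m$ edges. For some absolute $\kappa\in(0,1)$, this event has probability at least $\kappa^m$, and on it $\nu_a\ge\kappa$ and $\mu_a+\nu_a\le1/\kappa$. Hence
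$$\Delta\ge2\kappa^{3m}(m-2)!\,m^{-m}\ge2\kappa^{3m}m^{-2}e^{-m}.\qquad\square$$

### The test statistics

Let $N,Q\ge1$ be integers and let $\beta>0$, with
$$\rho:=N\beta^2/\tau^2\le\tfrac14,\qquad K:=Q(32m)^N\le\sqrt n.$$
Put $M=\lfloor n/K\rfloor$. Take independent copies $Y^{(j,s)}$ of $Y$, for $j\le Q$ and $s\le N$. For $j\le Q$, $x\in(\mathcal X^\pm)^N$ and $l\le M$, define
$$X_{j,x,l}=T_{j,x}+\sqrt{1-\rho}\,Z_{j,x,l},\qquad T_{j,x}=\frac\beta\tau\sum_{s=1}^NY^{(j,s)}_{x_s},$$
where the $Z_{j,x,l}$ are further independent standard normals. Add $n-KM<\sqrt n$ independent statistics, and call the resulting correlation matrix $\Sigma_n^\pm$.

Its off-diagonal entries lie in $[0,\rho]$, and its eigenvalues are at least $1-\rho$. It is built from $A^\pm$ by the operations of Lemma 2.1(b), so $\Sigma_n^+\equiv_k\Sigma_n^-$. Permutations of $j$ and $l$, together with symmetries of $A^\pm$ acting on each $x_s$, are transitive on the first $KM$ statistics.

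Let $c=c_n(\alpha)$. Given the $Y^{(j,s)}$, the statistics $X_{j,x,l}$ exceed $c$ independently, with probabilities $p_{j,x}=\bar\Phi((c-T_{j,x})/\sqrt{1-\rho})$. Put
$$\Lambda_j=M\sum_xp_{j,x},\qquad\Lambda=\sum_j\Lambda_j,\qquad V_j=\prod_{s=1}^NW_\beta^{(j,s)},$$
where $W_\beta^{(j,s)}$ is formed from $Y^{(j,s)}$. The $\Lambda_j$ are i.i.d., and $E\Lambda=\alpha KM/n=\alpha+O(n^{-1/2})$.

**Lemma 4.5.** *With deterministic error terms that are uniform in $m,N,Q,\beta$,*
$$\mathrm{FWER}_\alpha(\Sigma_n^\pm)=1-Ee^{-\Lambda}+O(n^{-1/2}),\qquad\Lambda_j\le\frac{(1+o(1))\,\alpha}{\sqrt{1-\rho}}\cdot\frac{V_j}Q.$$

**Proof.** We have
$$e^{-\Lambda}\ge\prod_{j,x}(1-p_{j,x})^M\ge(1-\Lambda/M)_+^M\ge e^{-\Lambda}-1/M.$$
The added statistics change the FWER by at most $\alpha n^{-1/2}$. This proves the first claim.

For $z_0>0$, the inequality $-w^2/2\le z_0^2/2-z_0w$ gives $\bar\Phi(z)\le e^{z_0^2/2-z_0z}/(\sqrt{2\pi}\,z_0)$ for all real $z$. Taking $z_0=\tau\sqrt{1-\rho}$ yields
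$$p_{j,x}\le\frac{\varphi(c)\,e^{(\tau-c)^2/2}}{\tau\sqrt{1-\rho}}\prod_{s=1}^Ne^{\beta Y^{(j,s)}_{x_s}-\beta^2/2}.$$
Now use (2.1), sum over $x$, and note that $M(32m)^N\le n/Q$. $\square$

### Completion of the proof of Theorem 4.1

If $\delta_n\log n\to0$, then (3.1) shows that the constant $P_n=1-e^{-\alpha}$ works.

Otherwise there is $\beta>0$ with $\beta^2/\tau^2\le\delta_n$ for infinitely many $n$. Take $N=Q=1$, so that $\Sigma_n^\pm\in\mathcal C_n(\delta_n)$ for these $n$. Lemma 4.5 gives $\Lambda\le(1+o(1))\alpha W_\beta^\pm$, and both sides have expectation tending to $\alpha$. Hence $E|\Lambda-\alpha W_\beta^\pm|\to0$, and
$$\mathrm{FWER}_\alpha(\Sigma_n^\pm)\to1-Ee^{-\alpha W_\beta^\pm}.$$
The two limits differ by Lemma 4.4, whereas $P_n(\Sigma_n^+)=P_n(\Sigma_n^-)$. $\square$

### Completion of the proof of Theorem 4.2

Take $k=k_n$ and $\beta=1$. We choose the number of independent blocks so that its exponential rate lies between $h^-$ and $h^+$:
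$$\bar h=\frac{h^++h^-}2,\qquad N=\Big\lfloor\frac{\delta_n\log n}{2\log(128m)}\Big\rfloor,\qquad Q=\lceil e^{N\bar h}\rceil.$$
We check below that $N\ge1$ for large $n$. Then $Q\le2e^{N\bar h}\le4^N$, so $K\le\sqrt n$. Also $\rho\le\delta_n/4$.

Let $\psi^\pm(\theta)=\log E(W_1^\pm)^{1+\theta}$. This function has value $0$ and derivative $h^\pm$ at zero. For $W=W_1^\pm$, Jensen's inequality gives $EW^3\le e^3$, $EW^{-1}\le e$ and $E\log W\ge-1/2$. Since $\log^2w\le w+1/w$, for $|\theta|\le1$ we get
$$(\psi^\pm)''(\theta)\le\frac{E[W^{1+\theta}\log^2W]}{EW^{1+\theta}}\le2e(e^3+e)=:C_3.$$
Put $\theta=\Delta/(2C_3)\in(0,1)$ and $\eta=\Delta^2/(8C_3)$. Taylor's formula gives
$$\psi^+(-\theta)\le-\theta\bar h-\eta,\qquad\psi^-(\theta)\le\theta\bar h-\eta.$$

By Lemma 4.4 and $m\le C_1k$, there is an absolute $C$ with $e^{-Ck}\le\eta/(8\log(128m))$ for all $k$. With this $C$, the hypothesis $\omega_n\to\infty$ gives, for large $n$,
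$$N\ge1,\qquad N\eta/2\ge\omega_n,\qquad n^{-1/2}\le e^{-\omega_n}.$$
Lemma 4.5 also gives $\Lambda_j\le2\alpha V_j/Q$ for large $n$.

Under $\Sigma_n^+$,
$$E\min(1,\Lambda)\le\sum_jE\Lambda_j^{1-\theta}\le(2\alpha)^{1-\theta}Q^\theta e^{N\psi^+(-\theta)}\le2(2\alpha)^{1-\theta}e^{-N\eta}.\tag{4.4}$$
Thus $1-Ee^{-\Lambda}=O(e^{-\omega_n})$.

Under $\Sigma_n^-$, the von Bahr–Esseen inequality gives
$$E|\Lambda-E\Lambda|^{1+\theta}\le8Q\,E\Lambda_1^{1+\theta}\le8(2\alpha)^{1+\theta}Q^{-\theta}e^{N\psi^-(\theta)}\le8(2\alpha)^{1+\theta}e^{-N\eta}.\tag{4.5}$$
Thus $E|\Lambda-E\Lambda|\le16\alpha e^{-N\eta/2}$, and so $Ee^{-\Lambda}=e^{-\alpha}+O(e^{-\omega_n})$.

Lemma 4.5 now gives both conclusions. $\square$

**Remark.** Theorem 4.2 also holds for two-sided tests with cutoff $c_n(\alpha/2)$. The conditional expected number of rejections is then a sum of two variables, each distributed as $\Lambda$ at level $\alpha/2$, and (4.4) or (4.5) applies to each.

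## 5 Correction for an arbitrary correlation matrix

Fix an integer $D\ge0$. For each string of indices $\mathbf i=(i_0,\dots,i_d)$ with $0\le d\le D$, put
$$\xi_{\mathbf i}=\mathbf 1\{X_{i_0}>c\}\,X_{i_1}\cdots X_{i_d},\qquad b_{\mathbf i}=E\xi_{\mathbf i},\qquad\Omega_{\mathbf i\mathbf j}=E\xi_{\mathbf i}\xi_{\mathbf j}.$$
With $\Omega^\dagger$ the Moore–Penrose inverse, define
$$L_D(\Sigma,c)=b^{\mathsf T}\Omega^\dagger b.$$

**Theorem 5.1.** *The quantity $L_D$ is a penalty of order $2D+2$. For every $n\ge2$, every correlation matrix $\Sigma$ and every $c\ge0$,*
$$1-2(1+c)\sqrt{\frac{\log n}{D+1}}-\frac2n\ \le\ \frac{L_D(\Sigma,c)}{\mathrm{FWER}(\Sigma,c)}\ \le\ 1.$$

**Remarks.** If $D/(\log n)^2\to\infty$, the ratio tends to 1 uniformly over all $\Sigma$, singular or not, and over all cutoffs between $0$ and Bonferroni's.

Each entry of $\Omega$ involves at most two rejection events. Conditioning on those two statistics reduces it to truncated bivariate normal moments.

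The case $D=0$ is the bound of Gallot (1966) and Kounias (1968). Approximating a union by polynomials of polylogarithmic degree goes back to work such as Klivans, O'Donnell and Servedio (2008) and Bazzi (2009).

The proof uses a standard consequence of Mehler's formula.

> **Gaussian smoothing.** Let $X'=rX+\sqrt{1-r^2}\,\tilde X$, where $0<r<1$ and $\tilde X$ is an independent copy of $X$. For square-integrable $F(X)$ there is a polynomial $f$ of degree at most $D$ with $\|E[F(X')\mid X]-f(X)\|_2\le r^{D+1}\|F(X)\|_2$.

**Proof of Theorem 5.1.** Expand $b^{\mathsf T}\Omega^\ell b$ as a sum over $\ell+1$ strings, and fix their lengths. Each factor is a function of the correlations within at most two consecutive strings. These consecutive pairs form a tree decomposition along a path, with bags of size at most $2D+2$. By Lemma 2.1(a), $b^{\mathsf T}\Omega^\ell b$ has order $2D+2$ for every $\ell\ge0$.

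Given two equivalent correlation matrices, choose a polynomial $p$ with $p(0)=0$ and $p(\lambda)=1/\lambda$ at every nonzero eigenvalue of either matrix $\Omega$. Then $L_D=b^{\mathsf T}p(\Omega)b$ for both, which proves the claim about the order.

For the inequality, let $\iota(x)$ be the smallest index at which $x$ attains its maximum. We use the following observation of Chernozhukov, Chetverikov and Kato (2015).

**Lemma 5.2.** *The function $q(y)=\sum_iP(\iota(X)=i\mid X_i=y)$ is nondecreasing, and $\mathrm{FWER}(\Sigma,c)=\int_c^\infty q\varphi$. In particular, $\mathrm{FWER}(\Sigma,c)/\bar\Phi(c)$ is nondecreasing in $c$.*

**Proof.** The residuals $X_j-\rho_{ij}X_i$ are independent of $X_i$. Given $X_i=y$, the event $\iota(X)=i$ says that each residual is at most $(1-\rho_{ij})y$, strictly so for $j<i$. This event grows with $y$. The integral formula follows by conditioning. $\square$

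Let $R=\{\max_iX_i>c\}$ and $F=P(R)$. Every $\xi_{\mathbf i}$ vanishes outside $R$, so $b_{\mathbf i}=E[\xi_{\mathbf i}\mathbf 1_R]$. Hence $L_D$ is the squared norm of the projection of $\mathbf 1_R$ onto the span of the $\xi_{\mathbf i}$, and
$$F-L_D=\min_{\deg f_i\le D}\Big\|\mathbf 1_R-\sum_if_i(X)\mathbf 1\{X_i>c\}\Big\|_2^2\ \ge0.\tag{5.1}$$

Take $r=n^{-1/(D+1)}$, and let $\chi_i(x)=\mathbf 1\{\iota(x)=i,\ x_i>c\}$. Define
$$S=\sum_iE[\chi_i(X')\mid X]\,\mathbf 1\{X_i>c\}.$$
Since $\sum_i\chi_i\le1$, we have $0\le S\le\mathbf 1_R$. By Gaussian smoothing, the distance from $S$ to the span of the $\xi_{\mathbf i}$ is at most
$$n^{-1}\sum_i\|\chi_i(X)\|_2\le\sqrt{F/n}.\tag{5.2}$$

The pair $(X,X')$ is exchangeable, so
$$ES=\int_c^\infty q(y)\,\bar\Phi\Big(\frac{c-ry}{\sqrt{1-r^2}}\Big)\varphi(y)\,dy.$$
The first two factors are nondecreasing. Chebyshev's integral inequality gives $ES\ge F(1-\varepsilon)$, where $\varepsilon=P(X_1'\le c\mid X_1>c)$. Therefore
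$$\|\mathbf 1_R-S\|_2^2\le E(\mathbf 1_R-S)\le F\varepsilon.\tag{5.3}$$

The derivative of a bivariate normal orthant probability in the correlation is the density at the corner. Hence
$$\bar\Phi(c)\,\varepsilon=\int_r^1\frac{e^{-c^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le\frac{\varphi(c)\arccos r}{\sqrt{2\pi}}.$$
Now $\arccos r\le\sqrt{2\log(1/r)}$ and $\bar\Phi(c)\ge\varphi(c)/(1+c)$. So $\varepsilon\le(1+c)\sqrt{\log n/(D+1)}$. Combining (5.1)–(5.3) gives $F-L_D\le F(2\varepsilon+2/n)$. $\square$

## 6 Consequences

Fix $\alpha\in(0,1)$, and let $c^*$ solve $\mathrm{FWER}(\Sigma,c^*)=\alpha$. The true effective number of tests is $M_{\rm eff}(\Sigma)=\log(1-\alpha)/\log\Phi(c^*)$.

**Corollary 6.1.** *For every $k$ and every $\delta\in(0,1]$ there are $\epsilon>0$ and matrices $\Sigma_n^+\equiv_k\Sigma_n^-$ in $\mathcal C_n(\delta)$ with*
$$M_{\rm eff}(\Sigma_n^-)\sim n,\qquad M_{\rm eff}(\Sigma_n^+)=O(n^{1-\epsilon}).$$
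*At the common per-test level $n^{\epsilon/2-1}$, the FWER tends to $1$ under $\Sigma_n^-$ and to $0$ under $\Sigma_n^+$.*

**Proof.** Apply Theorem 4.2 with $\epsilon=\delta e^{-Ck}$. Its conclusion for $\Sigma_n^-$ holds at every fixed level, so both claims about $\Sigma_n^-$ follow by monotonicity in the cutoff. For $c\le c_n(1)$, Lemma 5.2 gives
$$\mathrm{FWER}(\Sigma_n^+,c)\le n\bar\Phi(c)\,\mathrm{FWER}_1(\Sigma_n^+)=O(n^{1-\epsilon}\bar\Phi(c)).$$
For large $n$, this applies both at $c^*$ and at the stated per-test level. The claims about $\Sigma_n^+$ follow. $\square$

So every formula of bounded order for the effective number of tests is wrong by a power of $n$ on some matrices.

The construction also bears on Gaussian multiplicative chaos (Kahane 1985). Sato and Tamashiro (1994) disproved Kahane's proposed exponential-moment criterion for non-degeneracy, and Shamov (2016) asked for a replacement.

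**Corollary 6.2.** *There are two almost everywhere finite kernels $\mathcal K^\pm$ of $\sigma$-positive type, on compact metric probability spaces, with the following properties.*

- *The total-mass martingale of the chaos converges in $L^1$ for $\mathcal K^-$, and tends to zero almost surely for $\mathcal K^+$.*
- *For every $k$, the arrays $(\mathcal K^\pm(z_a,z_b))_{a<b\le k}$ at $k$ independent points can be coupled to differ by at most a constant depending on $k$.*

**Proof.** For each $\ell\ge1$, use the construction of Section 4 with $k=\ell$ and $\beta=1$. Choose $N=N_\ell$ with $e^{-N\eta/2}\le2^{-\ell}$, and put $Q=\lceil e^{N\bar h}\rceil\ge2^\ell$. On $\{1,\dots,Q\}\times(\mathcal X^\pm)^N$, with the uniform measure, let
$$\mathcal K_\ell^\pm((j,x),(j',x'))=\mathbf 1\{j=j'\}\sum_sA^\pm_{x_sx_s'}.$$
On the product of these spaces, put $\mathcal K^\pm=\sum_\ell\mathcal K^\pm_\ell$. Each summand is continuous, nonnegative and positive semidefinite, so the sum is of $\sigma$-positive type. It is finite almost everywhere by Borel–Cantelli.

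The total-mass martingale is a product of independent mean-one factors $\bar V_\ell^\pm=Q^{-1}\sum_jV_j$. Estimates (4.4) and (4.5), with $V_j/Q$ in place of $\Lambda_j$, give
$$E|\bar V_\ell^--1|=O(2^{-\ell}),\qquad E\min(1,\bar V_\ell^+)=O(2^{-\ell}).$$
The first bound makes the martingale for $\mathcal K^-$ Cauchy in $L^1$. The second gives $\bar V_\ell^+\to0$ almost surely.

By Lemma 2.1, the levels $\ell\ge k$ produce arrays with identical laws. The remaining levels contribute at most $\sum_{\ell<k}N_\ell$. $\square$

In particular, for any $k$ and any real $\lambda_{ab}$, the moment $E\exp\sum_{a<b}\lambda_{ab}\mathcal K^\pm(z_a,z_b)$ is finite for both kernels or for neither. No collection of such finiteness conditions under the reference measure characterizes non-degeneracy.

The table summarizes the results for the FWER.

| Correlations | What a penalty can do |
|---|---|
| $\delta_n\log n\to0$ | No correction is needed |
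| $\limsup\delta_n\log n>0$ | No fixed order is asymptotically exact |
| $\delta_n\log n\to\infty$ | No fixed order separates the limit $1-e^{-\alpha}$ from $0$ |
| Arbitrary | Order $(\log\log n)/(2C)$ fails, and any order $\gg(\log n)^2$ suffices |

These are worst-case asymptotic results. The constant $C$ is very large, and $L_D$ has $n^{O(D)}$ terms, so it does not compete with simulation in practice. Two questions remain open. One is the least sufficient order, which lies between the scales $\log\log n$ and $(\log n)^2$. The other is whether $\epsilon$ in Corollary 6.1 can be chosen independently of $k$.
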